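# Proximal Gradient Temporal Difference Learning at the Instance-Optimal Rate: A Legendre Transform Theory for Every Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal gradient temporal difference methods minimize a regularized Bellman error from off-policy samples, at a cost per sample that is linear in the number of features. Mahadevan et al. (2014) gave the rate $O((L_{F^*}+L_K)/N+\sigma/\sqrt N)$ for this problem. We replace it by a rate that is determined, for each instance and each convex regularizer, by the Legendre transform $\Psi^*$ of the objective. The governing quantity is $W(s)=\mathbb E\Psi^*(sZ)-\Psi^*(0)$, where $Z$ is Gaussian with the covariance of the gradient noise at the solution. We show (i) that a one-pass, linear-cost algorithm has error $O(W(C\sqrt{\log\log N/N}))+\tilde O(1/N)$, and (ii) that every estimator has error at least $W(c/\sqrt N)-\tilde O(1/N)$ on small perturbations of the same instance. Neither strong convexity nor invertibility of the TD matrix is assumed. An anytime version has duality gap $O(\sqrt{J_\star/N}+1/N)$, where $J_\star$ is the Bellman error at the regularized solution.

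## 1 Introduction

Gradient temporal difference (GTD) methods (Sutton et al., 2009) remain stable under off-policy sampling and scale to large feature sets. Mahadevan et al. (2014) recast them as stochastic primal-dual methods. This allowed a convex regularizer $h$ and a constraint set $X$ to be handled by a proximal step. Their Propositions 1 and 2 give the rates

$$
O\Big(\frac{L_{F^*}+L_K+\sigma}{\sqrt N}\Big)\ \text{ for GTD and GTD2},\qquad O\Big(\frac{L_{F^*}+L_K}{N}+\frac{\sigma}{\sqrt N}\Big)\ \text{ for GTD2-MP}. \tag{1}
$$

Here $L_{F^*}$ and $L_K$ are Lipschitz constants, and $\sigma^2$ bounds the variance of the updates.

Faster rates have since been proved for unregularized problems. For general $h$ and $X$, three questions remain. (1) Which property of an instance determines how many samples it needs? (2) Can that number be approached in one pass at linear cost, without knowing the property? (3) Can this be done when the TD matrix is singular or nearly so, as happens off-policy?

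This paper answers all three, up to an additive $\tilde O(1/N)$ in the error and a factor $O(\log\log N)$ in the sample size. To first order, sampling error adds a random linear function to the objective, and the Legendre transform measures the cost of that addition. Our algorithm estimates the responsible linear term from one large batch. It controls the remaining noise through the strong concavity of the dual problem, so it needs no curvature in the primal problem.

Section 2 fixes the setting and Section 3 defines the complexity measure. Section 4 gives the algorithm. Section 5 states the upper and lower bounds and discusses related work. All proofs are in the Appendix.

## 2 Background

### 2.1 Off-Policy Value Function Approximation

A transition $(s,r,s')$ yields a sample $z=(\phi,\psi,r)$, where $\phi=\phi(s)\in\mathbb R^d$ and $\psi=\phi(s)-\gamma\phi(s')$. The distribution of $s$ is arbitrary. Importance weights, if present, are multiplied into $\psi$ and $r$. The TD error is $\delta_z(\theta)=r-\psi^\top\theta$. Put

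$$
A=\mathbb E[\phi\psi^\top],\qquad b=\mathbb E[r\phi],\qquad M=\mathbb E[M_z],\qquad J(\theta)=\|b-A\theta\|_*^2,
$$

where $\|y\|_M^2=y^\top My$ and $\|v\|_*^2=v^\top M^{-1}v$. Unmarked norms are Euclidean.

We treat two choices of $M_z$ together. With $M_z=I$, $J$ is the norm of the expected TD update (NEU), the objective of GTD. With $M_z=\phi\phi^\top$, it is the mean-square projected Bellman error (MSPBE), the objective of GTD2.

**Assumption 1 (Sampling).** The samples are i.i.d. with law $P$.

**Assumption 2 (Features).** Almost surely $\|\phi\|\le1$, $\|\psi\|\le L$ and $|r|\le R_{\max}$. Also $M\succeq\mu I$ for some $\mu>0$.

**Assumption 3 (Regularizer).** $X$ is a compact convex subset of $\{\|\theta\|\le D\}$. The function $h$ is proper, convex and lower semicontinuous, and equals $+\infty$ outside $X$.

Let $B=R_{\max}+LD$. Let $\nu$ be the least number with $M_z\preceq\nu M$ almost surely. For NEU, $\nu=1$. For MSPBE, $\nu$ is the largest leverage $\phi^\top M^{-1}\phi$, and $d\le\nu\le1/\mu$. The letter $C$ denotes absolute constants, which may change from line to line.

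### 2.2 Primal-Dual Splitting

The goal is to minimize

$$
\Psi(\theta)=\tfrac12J(\theta)+h(\theta)=\max_y\mathcal L(\theta,y),\qquad \mathcal L(\theta,y)=\langle b-A\theta,y\rangle-\tfrac12\|y\|_M^2+h(\theta).
$$

The maximum is attained at $y(\theta)=M^{-1}(b-A\theta)$. Fix a minimizer $\theta_\star$. Let $y_\star=y(\theta_\star)$ and $J_\star=J(\theta_\star)=\|y_\star\|_M^2$. Expanding the square gives

$$
\Delta(\theta):=\Psi(\theta)-\Psi(\theta_\star)=\Gamma(\theta)+\tfrac12\|A(\theta-\theta_\star)\|_*^2, \tag{2}
$$

where $\Gamma(\theta)=h(\theta)-h(\theta_\star)-\langle A^\top y_\star,\theta-\theta_\star\rangle$. Optimality gives $A^\top y_\star\in\partial h(\theta_\star)$, so $\Gamma\ge0$. By (2), $y_\star$ is the same for all minimizers.

We measure the primal-dual error and the duality gap by

$$
\mathcal E(\theta,y)=\Delta(\theta)+\|y-y_\star\|_M^2,\qquad \mathrm{Gap}(\theta,y)=\Psi(\theta)-\min_{\theta'}\mathcal L(\theta',y).
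$$

## 3 Problem Formulation

The noise in the primal update at the solution is

$$
\xi=\psi\,\phi^\top y_\star-A^\top y_\star,\qquad \Sigma=\mathbb E[\xi\xi^\top].
$$

Let $\bar\xi_n$ be the mean of $n$ independent copies of $\xi$, and let $Z\sim\mathcal N(0,\Sigma)$. Write $\Psi^*(v)=\sup_\theta\{\langle v,\theta\rangle-\Psi(\theta)\}$ and

$$
G(v)=\Psi^*(v)-\Psi^*(0)-\langle v,\theta_\star\rangle=\sup_\theta\{\langle v,\theta-\theta_\star\rangle-\Delta(\theta)\}.
$$

The function $G$ is convex, nonnegative and $2D$-Lipschitz, with $G(0)=0$.

**Definition 1 (Legendre Complexity).** For $s\ge0$, let
$$W(s)=\mathbb E\Psi^*(sZ)-\Psi^*(0)=\mathbb EG(sZ).$$
Its finite-sample counterparts are
$$\omega_n=\mathbb EG(28\,\bar\xi_n),\qquad \bar\omega_N=\max_{1\le n\le N}(n/N)^2\omega_n.$$

Since $W$ is convex and nonnegative with $W(0)=0$, it is nondecreasing. The majorant $\bar\omega_N$ equals $\omega_N$ whenever $n^2\omega_n$ is nondecreasing.

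Two remainders will appear, neither of which depends on $A$ or $h$:

$$
\rho_n=\frac{\nu}{n}+\Big(\frac{\log n}{\mu n}\Big)^2,\qquad \tau_n=\frac{(\nu+\sqrt{\nu d})(1+\log n)}{n}.
$$

**Lemma 1 (Gaussian Comparison).** For all $t\ge0$ and $n\ge1$,
$$|\mathbb EG(t\bar\xi_n)-W(t/\sqrt n)|\le20\,tB^2\tau_n .$$

## 4 Algorithm Design

The algorithm differs from proximal GTD2 in three ways. The primal update is centered at a reference dual vector $\tilde y$. The dual update is a natural gradient step in the metric $M$, computed without forming $M$. Finally, the dual update is evaluated at an extrapolated primal point.

Write $\operatorname{prox}_{\alpha h}(x)=\arg\min_\theta\{\alpha h(\theta)+\frac12\|\theta-x\|^2\}$ and $\theta^\circ=\operatorname{prox}_{h/L^2}(0)$. Every sum and recursion below uses fresh samples.

**Algorithm 1: Dual$(\vartheta,m)$**

1. Set $w_0=0$, and $w_{i+1}=w_i+\frac12\big(\delta_{z_i}(\vartheta)\phi_i-M_{z_i}w_i\big)$ for $0\le i<2m$.
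2. Return $\frac1m\sum_{i=m}^{2m-1}w_i$.

**Algorithm 2: Stage$(\tilde\theta,\tilde y;n,q)$**, for $n\ge3$ and $0<q\le\frac14$

1. Set $m=\lceil\max(\sqrt n,\ \mu^{-1}\log n)\rceil$. If $m>n$, return $(\theta^\circ,0)$.
2. Set $T=\lceil n/m\rceil$, $\alpha=qT/(4L^2)$, $\beta=1/(qT)$ and $(\theta_0,y_0)=(\tilde\theta,\tilde y)$.
3. Compute $\tilde g=\frac1n\sum_{i=1}^n\psi_i\,\phi_i^\top\tilde y$.
4. For $j=0,\dots,T-1$, compute
$$
\begin{aligned}
g_j&=\tilde g+\tfrac1m\textstyle\sum_{i=1}^m\psi_i\,\phi_i^\top(y_j-\tilde y), &\qquad \theta_{j+1}&=\operatorname{prox}_{\alpha h}(\theta_j+\alpha g_j),\\
\hat y_j&=\mathrm{Dual}(2\theta_{j+1}-\theta_j,\,m), & y_{j+1}&=(y_j+\beta\hat y_j)/(1+\beta).
\end{aligned}
$$
5. Return $(\bar\theta,\bar y)=\frac1T\sum_{j=1}^T(\theta_j,y_j)$.

When $m\le n$ we have $T\le m$ and $n\le mT\le2n$. A stage therefore needs at most $7n$ samples, and we allot it exactly $7n$.

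The full method, **VR-PGTD** (variance-reduced proximal GTD), starts from $(\theta^\circ,0)$ and passes the output of each stage to the next. It has two schedules.

- **Anytime.** Use $n_k=2^k$ and $q_k=2^{-10}$ for $k=2,3,\dots$. After $N$ samples, report the output of the last completed stage, or $(\theta^\circ,0)$ if there is none.
- **Fixed budget.** Given $N\ge100$, run $K=\lceil\log_2\log_2N\rceil$ stages. Use $n=\lfloor N/(7K)\rfloor$ and $q_k=2^{-10}N^{-2^{-k}}$ for $k=1,\dots,K$.

Apart from the proximal steps, the method takes $O(d)$ time per sample and $O(d)$ memory. The anytime schedule makes only $O(\sqrt N)$ proximal steps. The only problem constants used are $L$ and $\mu$.

## 5 Theoretical Analysis

Assumptions 1–3 hold throughout, and $(\hat\theta,\hat y)$ is the output after $N\ge3$ samples.

### 5.1 Convergence Rate

**Theorem 1 (Upper Bound).** With the anytime schedule,
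$$
\mathbb E\,\mathcal E(\hat\theta,\hat y)\le C\big(\bar\omega_N+B^2\rho_N\big).
$$
With the fixed-budget schedule, where $n\asymp N/\log\log N$,
$$
\mathbb E\,\mathcal E(\hat\theta,\hat y)\le2\omega_n+CB^2\rho_n\le 2W\Big(\frac{28}{\sqrt n}\Big)+CB^2(\rho_n+\tau_n).
$$

The next statement makes the rate explicit. One run of the algorithm satisfies all its parts.

**Proposition 1 (Explicit Rates).** With the anytime schedule,
$$
\mathbb E\,\mathrm{Gap}(\hat\theta,\hat y)\le C\left(B\sqrt{\frac{J_\star}{N}}+\frac{\nu B^2}{N}+\frac{B^2\log^2N}{\mu^2N^2}\right). \tag{3}
$$
Moreover, the term $\bar\omega_N$ in Theorem 1 obeys the following bounds.

1. Always, $\bar\omega_N\le56D\sqrt{\operatorname{tr}\Sigma/N}\le56B\sqrt{J_\star/N}$.
2. If the minimizer is unique, then $\bar\omega_N=o(N^{-1/2})$.
3. If $\Delta(\theta)\ge\lambda\|\theta-\theta_\star\|^p$ with $\lambda>0$ and $p\ge2$, then $\bar\omega_N\le C\lambda^{-1/(p-1)}(L^2J_\star/N)^{p/(2p-2)}$.
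4. If $A$ is invertible, then $\bar\omega_N\le C\operatorname{tr}\big((A^\top M^{-1}A)^{-1}\Sigma\big)/N$.
5. If $\|\theta\|_1\le D_1$ on $X$ and $\|\psi\|_\infty\le L_\infty$, then $\bar\omega_N\le CD_1L_\infty\sqrt{J_\star\log(2d)/N}$.

**Remark.** The $\sigma$ in (1) includes the primal noise, the dual noise and the noise in $M_z$. In Theorem 1, only the primal noise at the solution can contribute more than $O(1/N)$. By part 2, its contribution is of smaller order than (1) whenever the solution is unique.

### 5.2 Lower Bound

No lower bound can hold at one law $P$ alone, since an estimator may simply output $\theta_\star$. We therefore perturb $P$ slightly. Draw $z_1,\dots,z_{9N}$ independently from $P$, let $\hat P$ be their empirical distribution, and set

$$
Q=\tfrac9{10}P+\tfrac1{10}\hat P .
$$

This random law has mean $P$ and obeys the same bounds on $\phi$, $\psi$ and $r$. Its matrix $M_Q$ satisfies $M_Q\succeq\frac9{10}M$. For every square-integrable $f$,
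$$\mathbb E(\mathbb E_Qf-\mathbb E_Pf)^2=\frac{\operatorname{Var}_Pf}{900N},$$
so the perturbation is smaller than the sampling error. Let $\Psi_Q$ be the objective under $Q$, with the same $h$.

**Theorem 2 (Lower Bound).** Let $N\ge3$. Let $\check\theta\in X$ be any estimator computed from $N$ independent samples of $Q$. It may be randomized and may know $P$. Then
$$
\mathbb E\big[\Psi_Q(\check\theta)-\min\Psi_Q\big]\ \ge\ W\Big(\frac1{45\sqrt N}\Big)-CB^2\tau_N .
$$

Let $\mathcal R_N(P)$ be the infimum of the left side over all estimators. Take any $N_0\ge3$, and run the fixed-budget schedule with $n\ge1260^2N_0$. This requires $O(N_0\log\log N_0)$ samples. Theorems 1 and 2 then give

$$
\mathbb E\,\Delta(\hat\theta)\le2\,\mathcal R_{N_0}(P)+CB^2(\rho_{N_0}+\tau_{N_0})\qquad\text{for every }P\text{ and every }h. \tag{4}
$$

This is the sense in which VR-PGTD is instance-optimal.

The factor $\log\log N_0$ disappears if $W(2s)\le16W(s)$ for all $s$. In that case $W(ts)\le16t^4W(s)$ for $t\ge1$. Lemma 1 then gives $\bar\omega_N\le16W(28/\sqrt N)+CB^2\tau_N$. So the anytime schedule satisfies (4) with $O(N_0)$ samples and an absolute constant in place of 2.

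**Example (Singular TD Matrix).** Let $d=1$, $\gamma>0$ and $X=[-D,D]$, and use the MSPBE. The sampled state has feature $\gamma/2$ and reward $r_0>0$. Its successor has feature $0$ or $1$ with equal probability. Then $A=0$, $L=\gamma/2$, $J_\star=r_0^2$ and $\xi=\pm Lr_0$.

If $h=0$ on $X$, then $W(s)=\sqrt{2/\pi}\,LDr_0s$, and every perturbed instance has $J_\star\le r_0^2$. Taking $r_0\le LD$ shows that the first term of (3) cannot be improved.

If $h(\theta)=|\theta|^p$ on $X$ with $p>2$, then $W(s)\asymp s^{p/(p-1)}$ as $s\to0$. The anytime upper bound and the lower bound are both of order $N^{-p/(2p-2)}$. Thus every exponent strictly between $1/2$ and $1$ occurs.

### 5.3 Value Approximation Error Bound

Suppose that the state space is finite and every state has positive sampling probability. Let $\Phi$ be the feature matrix, and let $\Pi$ be the orthogonal projection onto its range, weighted by the sampling distribution. Let $P^\pi$ and $V$ be the transition matrix and value function of the target policy.

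**Proposition 2.** Use the MSPBE and the anytime schedule. If $h\ge0$ and $I-\gamma\Pi P^\pi$ is invertible, then
$$
\mathbb E\|V-\Phi\hat\theta\|_\infty\le\|(I-\gamma\Pi P^\pi)^{-1}\|_\infty\Big(\|V-\Pi V\|_\infty+\sqrt{\nu\big(4\Psi(\theta_\star)+CB^2\rho_N\big)}\Big).
$$

**Remark.** If $X$ contains the TD fixed point and $h=0$ on $X$, the estimation term is $O(N^{-1/2})$. Proposition 3 of Mahadevan et al. (2014) states this order, but its proof uses the rate for the squared residual as a rate for the residual. The order that follows from (1) is $N^{-1/4}$.

### 5.4 Related Work

The closest results are (1) and the high-probability $O(N^{-1/2})$ gap bound of Liu et al. (2018). Both rest on general saddle-point theory, where the term $\sigma/\sqrt N$ is optimal in the worst case (Chen, Lan and Ouyang, 2014). Without a regularizer, Kaledin et al. (2020) and Li et al. (2023) obtain $\tilde O(1/N)$ rates for two-time-scale methods, with constants that diverge as $A$ becomes singular. Na and Lee (2026) treat singular $A$ by modifying the objective. Kobeissi and Berthier (2026) give robust fast rates for TD(0), and Li, Lan and Pananjady (2021) give instance-optimal on-policy bounds. Our contribution concerns general $h$ and $X$, where $y_\star$ need not vanish.

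For composite monotone inclusions, Lee and Kim (2026) bound the squared operator residual by $O(1/N)$. Converting this to a gap gives $N^{-1/2}$ in general. Growth conditions improve the exponent, but a residual bound records only the total Euclidean size of the noise. It does not yield the dependence on $J_\star$ or on the geometry of $\Sigma$ and $h$. For composite least squares, Flammarion and Bach (2017) prove an $O(1/N)$ rate in the Hessian norm, which corresponds to the second term of (2). The form of (3) parallels the optimistic rates of Srebro, Sridharan and Tewari (2010). The exponent in part 3 of Proposition 1 is known from stochastic convex minimization (Ramdas and Singh, 2012).

Local optimality in stochastic optimization was developed by Zhu et al. (2016), Duchi and Ruan (2021), Khamaru (2024), and Jiang and Pananjady (2026). These works use unbiased gradients of the objective, which single transitions do not provide for $J$. The last three also assume curvature at the solution. For linear objectives and Gaussian data, Yang and Yuan (2026) express local regret through a posterior mean and a convex remainder. The posterior-mean step in the proof of Theorem 2 is of the same kind.

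The components of the algorithm are known. The extrapolated step is due to Chambolle and Pock (2011), and its analysis through a coupled quadratic form to He and Yuan (2012). The centering comes from Johnson and Zhang (2013) and Frostig et al. (2015), and Du et al. (2017) applied it to policy evaluation on a stored data set. Algorithm 1 is tail-averaged least-mean-squares (Bach and Moulines, 2013; Jain et al., 2018).

## 6 Summary

The Legendre transform of the regularized objective determines the sample complexity of proximal gradient TD learning, and a linear-cost method attains it in the sense of (4). The match leaves an additive $\tilde O(1/N)$, so it does not identify the optimal constant on instances whose rate is already $1/N$. The bounds are in expectation, assume independent samples, and have unoptimized constants. Removing the factor $\log\log N$ for all instances and treating Markovian trajectories remain open.

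## Appendix: Technical Proofs

### A.1 Preliminaries and Proof of Lemma 1

For both objectives, $\phi\phi^\top\preceq M_z\preceq I$ and $M_z\preceq\nu M$. Hence, for every fixed $y$,

$$
\mathbb E(\phi^\top y)^2\le\|y\|_M^2,\quad \mathbb E\|M_zy\|^2\le\|y\|_M^2,\quad \|\phi\|_*^2\le\nu,\quad \mathbb E\|M_zy\|_*^2\le\nu\|y\|_M^2. \tag{5}
$$

The first inequality and Cauchy–Schwarz give $\|\mathbb E[a\phi]\|_*\le\sup|a|$ for any bounded scalar random variable $a$. Therefore

$$
\|Ax\|_*\le L\|x\|,\qquad \|y(\theta)\|_M\le R_{\max}+L\|\theta\|. \tag{6}
$$

In particular $J\le B^2$ on $X$. By (5), $\operatorname{tr}\Sigma\le L^2J_\star$ and $\|\xi\|\le2LB\sqrt\nu$.

We use two published results.

**Central limit theorem** (Zhai, 2018, Theorem 1.1). Let $X_i\in\mathbb R^d$ be i.i.d. with mean zero, covariance $\Sigma$ and $\|X_i\|\le a$. The quadratic Wasserstein distance between $n^{-1/2}\sum_{i\le n}X_i$ and $\mathcal N(0,\Sigma)$ is at most $5\sqrt d\,a(1+\log n)/\sqrt n$.

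**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $Y_1,\dots,Y_\ell$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq\nu I$ and $\mathbb EY_i=I$. For $t\ge0$,
$$\Pr\big[\lambda_{\max}(\textstyle\sum_iY_i)\ge(1+t)\ell\big]\le d\,\big(e^t/(1+t)^{1+t}\big)^{\ell/\nu}.$$

**Proof of Lemma 1.** The map $v\mapsto G(tv/\sqrt n)$ is $2Dt/\sqrt n$-Lipschitz. Apply the central limit theorem with $a=2LB\sqrt\nu$, and use $LD\le B$. ∎

### A.2 The Dual Estimate

**Lemma 2.** Let $\|\vartheta\|\le3D$, $n\ge3$ and $m\ge\mu^{-1}\log n$. The output $\bar w$ of Dual$(\vartheta,m)$ satisfies
$$
\|\mathbb E\bar w-y(\vartheta)\|_M^2\le9B^2/n,\qquad \mathbb E\|\bar w-\mathbb E\bar w\|_M^2\le324\,\nu B^2/m .
$$

**Proof.** Let $a_i=w_i-y(\vartheta)$. Write
$$f_i=\delta_{z_i}(\vartheta)\phi_i-M_{z_i}w_i=-Ma_i+\zeta_i,$$
so that the $\zeta_i$ are martingale differences. Both $|\delta_{z_i}(\vartheta)|$ and $\|y(\vartheta)\|_M$ are at most $3B$. Let $\mathbb E_i$ denote expectation given the past. By (5),

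$$
\mathbb E_i\|f_i\|^2\le72B^2+2\|a_i\|_M^2,\qquad \mathbb E_i\|\zeta_i\|_*^2\le\nu\big(72B^2+2\|a_i\|_M^2\big).
$$

Since $a_{i+1}=a_i+f_i/2$, the first bound gives
$$\mathbb E\|a_{i+1}\|^2\le\mathbb E\|a_i\|^2-\tfrac12\mathbb E\|a_i\|_M^2+18B^2.$$
Also $\|a_0\|^2\le9B^2/\mu\le9mB^2$. Summing yields $\sum_{i<2m}\mathbb E\|a_i\|_M^2\le90mB^2$, and hence

$$
\textstyle\sum_{i<2m}\mathbb E\|\zeta_i\|_*^2\le324\,\nu mB^2. \tag{7}
$$

With $F=I-M/2$ we have $a_i=F^ia_0+\frac12\sum_{l<i}F^{i-1-l}\zeta_l$. The squared bias is therefore at most $9B^2e^{-\mu m}\le9B^2/n$.

The same formula gives $\bar w-\mathbb E\bar w=\frac1m\sum_lM^{-1}R_l\zeta_l$, where each $R_l$ is $M/2$ times a sum of distinct powers of $F$. Thus $R_l$ commutes with $M$ and $0\preceq R_l\preceq I$. It follows that $\|M^{-1}R_l\zeta_l\|_M\le\|\zeta_l\|_*$. Orthogonality of martingale differences and (7) give the variance bound. ∎

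### A.3 Analysis of One Stage

**Lemma 3.** Fix $\tilde\theta\in X$ and $\tilde y$. Put $\varepsilon=\|\tilde y-y_\star\|_M^2$ and $\kappa=B^2\rho_n/q$. The output of Stage$(\tilde\theta,\tilde y;n,q)$ satisfies

$$
\mathbb E\,\mathcal E(\bar\theta,\bar y)\le\omega_n+86q\varepsilon+C\kappa, \tag{8}
$$

$$
\mathbb E\,\mathrm{Gap}(\bar\theta,\bar y)\le C\big(B\sqrt{J_\star/n}+q\varepsilon+\kappa\big). \tag{9}
$$

**Proof.** The definition of $\theta^\circ$ gives $h(\theta^\circ)\le\min h+B^2/2$. So $\mathcal E(\theta^\circ,0)\le2B^2$ and $\mathrm{Gap}(\theta^\circ,0)\le B^2$. If $m>n$, then $\rho_n>1$ and both claims follow. Assume from now on that $m\le n$. Then $T^{-2}\le m^2/n^2\le4\rho_n$.

*Step 1: the noise terms.* Put $u_j=y_j-y_\star$ and $U=\frac1T\sum_{j=1}^T\mathbb E\|u_j\|_M^2$. This is finite because the samples are bounded. Note that $\frac1T\sum_{j<T}\mathbb E\|u_j\|_M^2\le U+\varepsilon$. Define

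$$
e=\tilde g-A^\top\tilde y,\qquad \chi_j=g_j-A^\top y_j-e,\qquad \eta_j=\hat y_j-y(2\theta_{j+1}-\theta_j).
$$

Let $\bar\chi$ and $\bar\eta$ be the averages over $0\le j<T$.

The vector $\chi_j$ is the mean of $m$ terms $(\psi_i\phi_i^\top-A^\top)(y_j-\tilde y)$. So the $\chi_j$ are martingale differences, and (5) gives

$$
\frac1T\sum_{j<T}\mathbb E\|\chi_j\|^2\le\frac{2L^2(U+2\varepsilon)}m. \tag{10}
$$

Apply Lemma 2 conditionally on everything up to $\theta_{j+1}$. The conditional mean of $\eta_j$ has squared $M$-norm at most $9B^2/n$. Splitting $\eta_j$ into this mean and a martingale difference gives

$$
\mathbb E\|\eta_j\|_M^2\le\frac{C\nu B^2}m,\qquad \mathbb E\|\bar\eta\|_M^2\le\frac{C\nu B^2}n,\qquad \mathbb E[\eta_j^\top Mu_j]\le\frac q4\mathbb E\|u_j\|_M^2+\frac{9B^2}{qn}. \tag{11}
$$

Finally, $e=\bar\xi_n+e'$, where $e'$ is the mean of $n$ terms $(\psi_i\phi_i^\top-A^\top)(\tilde y-y_\star)$. Hence

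$$
2D\,\mathbb E\|e'\|\le2B\sqrt{\varepsilon/n}\le q\varepsilon+\kappa. \tag{12}
$$

*Step 2: a pathwise inequality.* Fix any $\theta$ with $h(\theta)<\infty$, and let $p_j=\theta_j-\theta$. The proximal step gives $(\theta_j-\theta_{j+1})/\alpha+g_j\in\partial h(\theta_{j+1})$. Therefore

$$
\mathcal L(\theta_{j+1},y_{j+1})-\mathcal L(\theta,y_{j+1})\le\frac{\langle p_j-p_{j+1},p_{j+1}\rangle}\alpha+\langle u_j-u_{j+1},Ap_{j+1}\rangle+\langle e+\chi_j,p_{j+1}\rangle .
$$

The dual step can be written as

$$
y(\theta_{j+1})-y_{j+1}=\frac{u_{j+1}-u_j}\beta+M^{-1}A(\theta_{j+1}-\theta_j)-\eta_j. \tag{13}
$$

The left side of (13) is $M^{-1}\nabla_y\mathcal L(\theta_{j+1},y_{j+1})$. Concavity in $y$ then gives

$$
\mathcal L(\theta_{j+1},y_\star)-\mathcal L(\theta_{j+1},y_{j+1})\le\frac{(u_j-u_{j+1})^\top Mu_{j+1}}\beta+\langle u_{j+1},A(p_j-p_{j+1})\rangle+\eta_j^\top Mu_{j+1}.
$$

Define the quadratic forms
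$$H_0(p,u)=\|p\|^2/\alpha+\|u\|_M^2/\beta,\qquad H(p,u)=H_0(p,u)+2\langle u,Ap\rangle.$$
Since $\alpha\beta L^2=1/4$, (6) gives $\frac12H_0\le H\le\frac32H_0$.

Add the two inequalities for $\mathcal L$. By polarization, the terms without $e$, $\chi_j$ or $\eta_j$ sum to

$$
\tfrac12H(p_j,u_j)-\tfrac12H(p_{j+1},u_{j+1})-\tfrac12H(p_{j+1}-p_j,u_{j+1}-u_j).
$$

Young's inequality and $H\ge\frac12H_0$ give

$$
\langle\chi_j,p_{j+1}-p_j\rangle+\eta_j^\top M(u_{j+1}-u_j)-\tfrac12H(p_{j+1}-p_j,u_{j+1}-u_j)\le\alpha\|\chi_j\|^2+\beta\|\eta_j\|_M^2 .
$$

Average over $j$ and use $\beta T=1/q$. Simultaneously for all $\theta$ with $h(\theta)<\infty$, we obtain

$$
\frac1T\sum_{j=1}^T\big[\mathcal L(\theta_j,y_\star)-\mathcal L(\theta,y_j)\big]+\frac q4\|u_T\|_M^2\le\langle e,\bar\theta-\theta\rangle+\langle\bar\chi,\theta_\star-\theta\rangle+\Lambda, \tag{14}
$$

where

$$
\Lambda=\frac{12L^2D^2}{qT^2}+\frac{3q\varepsilon}4+\frac1T\sum_{j<T}\Big(\langle\chi_j,\theta_j-\theta_\star\rangle+\eta_j^\top Mu_j+\alpha\|\chi_j\|^2+\beta\|\eta_j\|_M^2\Big).
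$$

The first two terms of $\Lambda$ bound $H(p_0,u_0)/(2T)$. The terms $\langle\chi_j,\theta_j-\theta_\star\rangle$ have mean zero. Using (10), (11), $\alpha L^2/m\le q/4$ and $\beta/m\le1/(qn)$, we get

$$
\mathbb E\Lambda\le\tfrac34q\varepsilon+\tfrac q4(U+\varepsilon)+\tfrac q2(U+2\varepsilon)+C\kappa\le\tfrac14U+2q\varepsilon+C\kappa. \tag{15}
$$

*Step 3: proof of (8).* Let $\bar x=\bar\theta-\theta_\star$ and take $\theta=\theta_\star$ in (14). The $j$-th bracket equals $\Gamma(\theta_j)+\frac12\|u_j\|_M^2$. Convexity of $\Gamma$, together with (12) and (15), gives

$$
S:=\mathbb E\Gamma(\bar\theta)+\tfrac14U+\tfrac q4\mathbb E\|u_T\|_M^2\le\mathbb E\langle\bar\xi_n,\bar x\rangle+3q\varepsilon+C\kappa. \tag{16}
$$

It remains to control the quadratic part of (2). Averaging (13) gives

$$
-M^{-1}A\bar x=(\bar y-y_\star)+qu_T-qu_0+\tfrac1TM^{-1}A(\theta_T-\theta_0)-\bar\eta .
$$

By (6) and (11),
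$$\mathbb E\|A\bar x\|_*^2\le5\big(U+q^2\mathbb E\|u_T\|_M^2+q^2\varepsilon\big)+C\kappa.$$
Combine this with (2), (16) and $\mathbb E\|\bar y-y_\star\|_M^2\le U$ to get

$$
\mathbb E\,\mathcal E(\bar\theta,\bar y)\le14S+q\varepsilon+C\kappa\le14\,\mathbb E\langle\bar\xi_n,\bar x\rangle+43q\varepsilon+C\kappa. \tag{17}
$$

In particular the left side is finite. The definition of $G$ gives
$$14\langle\bar\xi_n,\bar x\rangle\le\tfrac12G(28\bar\xi_n)+\tfrac12\Delta(\bar\theta).$$
Since $\Delta(\bar\theta)\le\mathcal E(\bar\theta,\bar y)$, rearranging proves (8).

*Step 4: proof of (9).* Let $\kappa'=B\sqrt{J_\star/n}+q\varepsilon+\kappa$. We have $D\,\mathbb E\|\bar\xi_n\|\le B\sqrt{J_\star/n}$. So (12), (16) and (17) show that $D\,\mathbb E\|e\|$, $U$ and $\mathbb E\Delta(\bar\theta)$ are each at most $C\kappa'$. By (10) and orthogonality,

$$
2D\,\mathbb E\|\bar\chi\|\le2B\sqrt{2(U+2\varepsilon)/n}\le2q(U+2\varepsilon)+\kappa\le C\kappa'.
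$$

Now $\mathcal L(\theta_j,y_\star)\ge\Psi(\theta_\star)$, and $\mathcal L$ is concave in $y$. Taking the supremum over $\theta$ in (14) therefore gives
$$\mathrm{Gap}(\bar\theta,\bar y)\le\Delta(\bar\theta)+2D\|e\|+2D\|\bar\chi\|+\Lambda.$$
Take expectations and use (15). ∎

### A.4 Proof of Theorem 1

Let $\varepsilon_k$ be the expected value of $\mathcal E$ after stage $k$. Each stage uses fresh samples, so Lemma 3 applies conditionally on its input. This gives

$$
\varepsilon_k\le86q_k\varepsilon_{k-1}+\omega_{n_k}+CB^2\rho_{n_k}/q_k. \tag{18}
$$

*Anytime schedule.* Let $\varepsilon_1\le2B^2$ be the initial error. Let $K$ be the last completed stage, with $K=1$ if there is none. Stage $K+1$ is incomplete, so $N<28\cdot2^K$.

Put $Y=\bar\omega_N+B^2\rho_N$. For $2\le k\le K$ we have $n_k\le N$. Since $n^2\rho_n$ is nondecreasing,
$$\omega_{n_k}+B^2\rho_{n_k}\le(N/n_k)^2Y\le784\cdot4^{K-k}Y.$$
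Thus (18) gives $\varepsilon_k\le\varepsilon_{k-1}/8+C4^{K-k}Y$. Also $\varepsilon_1\le C4^{K-1}Y$, because $\rho_N\ge1/N$. By induction, for an absolute constant $C'$,

$$
\varepsilon_k\le C'4^{K-k}Y\qquad(1\le k\le K). \tag{19}
$$

The case $k=K$ is the claim.

*Fixed-budget schedule.* Let $t_k=N^{2^{-k}}$, so that $t_{k-1}=t_k^2$. Then (18) gives
$$\varepsilon_k\le\frac{\varepsilon_{k-1}}{8t_k}+\omega_n+CB^2\rho_nt_k.$$
The initial error satisfies $\varepsilon_0\le2B^2\le2B^2\rho_nt_0$. Induction gives $\varepsilon_k\le2\omega_n+C'B^2\rho_nt_k$, and $t_K\le2$. The bound in terms of $W$ follows from Lemma 1. ∎

### A.5 Proof of Proposition 1

A bound $\omega_n\le cn^{-a}$ with $a\le2$ implies $\bar\omega_N\le cN^{-a}$. For parts 1, 3, 4 and 5 it therefore suffices to bound $\omega_n$.

1. Use $G(v)\le2D\|v\|$ and $\mathbb E\|\bar\xi_n\|^2=\operatorname{tr}\Sigma/n\le L^2J_\star/n$.
2. Here $\partial\Psi^*(0)=\{\theta_\star\}$, so $G(sZ)/s\to0$ as $s\to0$. Dominated convergence gives $W(s)=o(s)$, and Lemma 1 gives $\sqrt n\,\omega_n\to0$. Hence $\sqrt N\bar\omega_N=\max_{n\le N}(n/N)^{3/2}\sqrt n\,\omega_n\to0$.
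3. Here $G(v)\le\sup_{t\ge0}(t\|v\|-\lambda t^p)\le\lambda^{-1/(p-1)}\|v\|^{p/(p-1)}$. Since $p/(p-1)\le2$, Jensen's inequality and the second-moment bound in part 1 give the claim.
4. By (2), $G(v)\le\frac12v^\top(A^\top M^{-1}A)^{-1}v$. Take expectations.
5. Here $G(v)\le2D_1\|v\|_\infty$. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\|\bar\xi_n\|_\infty\le\frac{2L_\infty\sqrt{2\log(2d)}}n\,\mathbb E\Big(\sum_{i\le n}(\phi_i^\top y_\star)^2\Big)^{1/2}\le2L_\infty\sqrt{\frac{2J_\star\log(2d)}n}.$$

For (3), apply (9) to stage $K$, where $n_K>N/28$. Its input error is at most $4C'Y$ in expectation by (19), and part 1 bounds $Y$. If no stage is complete, then $N<28$ and the gap is at most $B^2$. ∎

### A.6 Proof of Theorem 2

A subscript $Q$ marks quantities computed under $Q$. The objects $\theta_\star$, $y_\star$, $\Gamma$, $\Delta$, $G$ and $\|\cdot\|_*$ still refer to $P$.

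*Step 1: the perturbed objective.* Write $x=\theta-\theta_\star$, and put

$$
v=(A_Q-A)^\top y_\star=\frac1{90N}\sum_{i=1}^{9N}\xi(z_i),\qquad \zeta(\theta)=(b_Q-b)-(A_Q-A)\theta-(M_Q-M)y_\star .
$$

Then $b_Q-A_Q\theta-M_Qy_\star=\zeta(\theta)-Ax$. Expand $\mathcal L_Q(\theta,\cdot)$ around $y_\star$ and maximize. With $c_Q=\mathcal L_Q(\theta_\star,y_\star)$, this gives the identity

$$
\Psi_Q(\theta)-c_Q=\Gamma(\theta)-\langle v,x\rangle+\tfrac12\|\zeta(\theta)-Ax\|_{M_Q^{-1}}^2. \tag{20}
$$

Let $S_Q=\sup_{\theta\in X}\|\zeta(\theta)\|_*^2$. With $\|\cdot\|_F$ the Frobenius norm,
$$
S_Q\le3\big(\|b_Q-b\|_*^2+D^2\|M^{-1/2}(A_Q-A)\|_F^2+\|(M_Q-M)y_\star\|_*^2\big).
$$
Each difference is one tenth of a centered mean of $9N$ independent terms. By (5), $\mathbb ES_Q\le\nu B^2/N$.

Let $\mathcal B$ be the event that $M_Q\preceq\frac32M$ fails. For NEU it is empty. For MSPBE, apply the matrix Chernoff bound to $Y_i=M^{-1/2}M_{z_i}M^{-1/2}$ with $t=5$. This gives $\Pr[\mathcal B]\le de^{-45N/\nu}$. If $N\ge\nu\log N$, this is at most $\nu/N$, because $d\le\nu$. Otherwise $\tau_N\ge1$. In all cases $\Pr[\mathcal B]\le\tau_N$.

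*Step 2: two-sided bounds.* For any vectors $a$ and $a'$,
$$\tfrac34\|a\|_*^2-3\|a'\|_*^2\le\|a-a'\|_*^2\le\tfrac43\|a\|_*^2+4\|a'\|_*^2.$$

Since $M_Q\succeq\frac9{10}M$, the last term of (20) is at most $\frac34\|Ax\|_*^2+3S_Q$. Outside $\mathcal B$ it is at least $\frac14\|Ax\|_*^2-S_Q$. On $\mathcal B$ it is nonnegative, and hence at least $\frac14\|Ax\|_*^2-B^2$ by (6).

Using (2) and $\Gamma\ge0$, we obtain for every $\theta\in X$

$$
\tfrac12\Delta(\theta)-\langle v,x\rangle-S_Q-B^2\mathbf 1_{\mathcal B}\ \le\ \Psi_Q(\theta)-c_Q\ \le\ \tfrac32\Delta(\theta)-\langle v,x\rangle+3S_Q. \tag{21}
$$

The upper bound gives

$$
\min\Psi_Q-c_Q\le-\tfrac32G(2v/3)+3S_Q. \tag{22}
$$

*Step 3: what the samples reveal.* Generate each observation as follows. With probability $9/10$, make a fresh draw from $P$. Otherwise choose a uniform index $i\le9N$ and return $z_i$.

At most $N$ indices are chosen. Extend them to a set $I$ of exactly $N$ indices, by a rule that ignores the values $z_i$. Let $\mathcal F$ be generated by the random choices, the fresh draws, the estimator's own randomness, and $(z_i)_{i\in I}$.

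Then $\check\theta$ is $\mathcal F$-measurable. Given $\mathcal F$, the remaining $z_i$ are still independent with law $P$. Thus
$$\hat v=\mathbb E[v\mid\mathcal F]=\frac1{90N}\sum_{i\in I}\xi(z_i),$$
which has the law of $\bar\xi_N/90$. Consequently,

$$
\mathbb E\big[\tfrac12\Delta(\check\theta)-\langle v,\check\theta-\theta_\star\rangle\big]=\mathbb E\big[\tfrac12\Delta(\check\theta)-\langle\hat v,\check\theta-\theta_\star\rangle\big]\ge-\tfrac12\mathbb EG(2\hat v). \tag{23}
$$

*Step 4: conclusion.* The vector $v$ has the law of $\bar\xi_{9N}/10$. Combining (21), (22) and (23) gives

$$
\mathbb E\big[\Psi_Q(\check\theta)-\min\Psi_Q\big]\ge\tfrac32\mathbb EG\big(\bar\xi_{9N}/15\big)-\tfrac12\mathbb EG\big(\bar\xi_N/45\big)-CB^2\tau_N .
$$

By Lemma 1, both expectations on the right are within $CB^2\tau_N$ of $W(1/(45\sqrt N))$. ∎

### A.7 Proof of Proposition 2

Since $h\ge0$, we have $J\le2\Psi$. By (3) and Young's inequality, $\mathbb E\Delta(\hat\theta)\le\Psi(\theta_\star)+CB^2\rho_N$. Hence
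$$\mathbb EJ(\hat\theta)\le4\Psi(\theta_\star)+CB^2\rho_N.$$

Let $\mathcal T$ be the Bellman operator. Then $V=\mathcal TV$ and $\Pi\mathcal T\Phi\theta-\Phi\theta=\Phi y(\theta)$. These give the identity of Geist et al. (2012), also used by Mahadevan et al. (2014):

$$
(I-\gamma\Pi P^\pi)(V-\Phi\theta)=V-\Pi V+\Phi y(\theta).
$$

By (5), $\|\Phi y(\theta)\|_\infty\le\sqrt{\nu J(\theta)}$. Invert the matrix, take norms and apply Jensen's inequality. ∎

## References

- F. Bach and E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NIPS*.
- A. Chambolle and T. Pock (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.
- Y. Chen, G. Lan and Y. Ouyang (2014). Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.* 24.
- S. Du, J. Chen, L. Li, L. Xiao and D. Zhou (2017). Stochastic variance reduction methods for policy evaluation. *ICML*.
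- J. Duchi and F. Ruan (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49.
- N. Flammarion and F. Bach (2017). Stochastic composite least-squares regression with convergence rate O(1/n). *COLT*.
- R. Frostig, R. Ge, S. Kakade and A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- M. Geist, B. Scherrer, A. Lazaric and M. Ghavamzadeh (2012). A Dantzig selector approach to temporal difference learning. *ICML*.
- B. He and X. Yuan (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR* 18.
- L. Jiang and A. Pananjady (2026). Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
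- R. Johnson and T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- M. Kaledin, E. Moulines, A. Naumov, V. Tadic and H.-T. Wai (2020). Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT*.
- K. Khamaru (2024). Stochastic optimization with constraints: a non-asymptotic instance-dependent analysis. arXiv:2404.00042.
- Z. Kobeissi and É. Berthier (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- S. Lee and D. Kim (2026). Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631.
- G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo and Y. Wei (2023). High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.
- T. Li, G. Lan and A. Pananjady (2021). Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.
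- B. Liu, I. Gemp, M. Ghavamzadeh, J. Liu, S. Mahadevan and M. Petrik (2018). Proximal gradient temporal difference learning: stable reinforcement learning with polynomial sample complexity. *JAIR* 63.
- S. Mahadevan, B. Liu, P. Thomas, W. Dabney, S. Giguere, N. Jacek, I. Gemp and J. Liu (2014). Proximal reinforcement learning: a new theory of sequential decision making in primal-dual spaces. arXiv:1405.6757.
- H. Na and D. Lee (2026). R-GTD: a geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599.
- A. Ramdas and A. Singh (2012). Optimal rates for first-order stochastic convex optimization under Tsybakov noise condition. arXiv:1207.3012.
- N. Srebro, K. Sridharan and A. Tewari (2010). Smoothness, low noise and fast rates. *NIPS*.
- R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*.
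- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- H. Yang and M. Yuan (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
- A. Zhai (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.
- Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty (2016). Local minimax complexity of stochastic convex optimization. *NIPS*.
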